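# Meeting feasible mean delay targets within a constant factor in a multi-class M/G/1 queue, without statistics or debts

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive $c\mu$ rule of Li and Neely meets any feasible mean delay targets in a nonpreemptive multi-class $M/G/1$ queue in the long run, without traffic statistics. It does so by carrying delay debts across busy periods. We determine how far this guarantee can be improved over a finite horizon, assuming a fixed service rate and finite second moments of job sizes. We construct a randomized rule that uses no statistics, forgets everything when the queue empties, and meets all feasible targets within a factor of 40 from the first busy period on. The factor does not depend on the number of classes, the load, or the size distributions. For queues whose mean FIFO queue length is at most a given $\bar\kappa\ge20$, the minimax relative violation after $K$ busy periods is $\Theta(\min\{1,\sqrt{\bar\kappa/K}\})$. On a two-class example in heavy traffic, the asymptotic violation of the adaptive $c\mu$ rule exceeds this rate by a factor of order at least $1/(1-\rho)$. For delay minimization with side constraints, no constant factor is possible at any fixed horizon, even when arrival rates and mean sizes are known.

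**Keywords** $c\mu$ rule · Multi-class queueing systems · Delay constraints · Branching processes · Minimax lower bounds

## 1 Introduction

A server shared by several job classes is often required to keep the mean delay of each class below a target. When the traffic statistics are known, the achievable region method tells us which targets are feasible and how to meet them [5]. Li and Neely [14] showed that the statistics are unnecessary in the long run. Their DelayFeas policy records how much delay each class has suffered beyond its target, and ranks the classes by these debts in each busy period. With four finite moments of job sizes, the violation after $K$ busy periods is $O(1/\sqrt K)$, with a constant that depends on the queue. They close by asking about policies that act on individual jobs, since updates once per busy period can behave poorly under heavy load.

We consider three problems about the mean delays that such policies can guarantee.

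1. Meeting all feasible targets within a universal factor, with no statistics and no learning period.
2. Finding the best rate at which this factor can approach one.
3. Deciding whether a universal factor also exists for delay optimization with side constraints.

Our main contribution is a solution of the first problem, with factor 40 (Theorem 1). The two natural existing approaches have no bounded factor (Proposition 1). Call the job in service when another job arrives the *parent* of that job. The ancestors of a typical job have independent classes, drawn in proportion to the class loads, and there are about $1/(1-\rho)$ of them. Every job therefore comes with a sample of the traffic that is just large enough to locate the bottlenecks. Our policy turns this sample into a random priority.

For the second problem we prove a lower bound for all admissible policies (Theorem 2). A policy that is given an upper bound on the mean queue length matches it at every horizon (Theorem 3). DelayFeas does not attain this rate in heavy traffic (Theorem 4). The answer to the third problem is negative (Theorem 5).

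The closest earlier work, besides [14], is on adaptive priority rules with long-run guarantees [1] and on proportional delay differentiation. Kleinrock's delay-dependent priority [12], also called waiting time priority, needs no statistics. It yields prescribed delay ratios in heavy traffic [4] and is optimal for a large-deviations criterion [19], but at other loads its parameters must be tuned to the traffic [13]. We know of no earlier statistics-free guarantee that is uniform in the horizon, the load, and the number of classes. Finite-time lower bounds for other objectives appear in [6, 15, 16], and [15] also separates MaxWeight from the minimax optimum. The busy-period tree is due to Kendall [11]; see [18] for a recent use in the analysis of priorities. Here the policy itself uses the tree.

Sections 2 and 3 give the model and preliminary facts. Sections 4–6 treat the three problems, and Section 7 contains the proofs of the theorems.

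## 2 Queueing model

We use the model of [14] with service rate one. Class $n\in\{1,\dots,N\}$ has Poisson arrivals of rate $\lambda_n>0$ and i.i.d. positive sizes $S_n$, all independent. We assume only that $\mathbb E[S_n^2]<\infty$ and that the queue is stable. Define

$$\rho_n=\lambda_n\mathbb E[S_n],\qquad R_n=\tfrac12\lambda_n\mathbb E[S_n^2],$$

and let $\lambda,\rho,R$ be the sums over classes. Put $\varepsilon=1-\rho>0$ and $\kappa=\lambda R/\varepsilon$. Thus $\kappa$ is the mean number of waiting jobs under FIFO.

The queue starts empty. A *frame* is an idle period together with the next busy period. The first $K$ frames end at time $t_K$, and $\mathbb E[t_K]=K/(\lambda\varepsilon)$. Let $J_n$ be the number of class $n$ jobs in these frames and $Q_n$ their total queueing delay. We study

$$W_n(K)=\frac{\mathbb E[Q_n]}{\mathbb E[J_n]}=\frac{\mathbb E[Q_n]}{\lambda_n\mathbb E[t_K]},$$

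whose upper limit is the average delay defined in [14].

*Admissible* policies are work conserving, nonpreemptive, nonanticipative, and possibly randomized. They learn a size only by serving the job. A policy is *statistics-free* if it uses only the targets and the observed history.

Reference [14] also requires FIFO order within each class. Our policies can be run in that form. Attach each job's priority data to a ticket, and serve the oldest waiting job of the selected ticket's class. Unserved sizes are i.i.d. within a class, so the law of the queue-length process is unchanged, and so is $W_n(K)$.

The symbols $c$ and $C$ denote positive absolute constants.

## 3 Preliminaries

Number the classes so that the targets satisfy $d_1\le\dots\le d_N$, and let $y_m=1-\sum_{i\le m}\rho_i$. Under the strict priority order $1,\dots,N$, class $m$ has mean delay [2]

$$\frac{R}{y_{m-1}y_m}.\tag{1}$$

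The targets are *feasible* if some mixture of strict priority orders meets them. By [5] (see [14, Lemma 1]), feasible targets satisfy

$$d_1\ge R,\qquad \sum_{i\le m}\rho_id_i\ge R\,\frac{1-y_m}{y_m}\quad(0\le m\le N).\tag{2}$$

We also use the conservation law $\sum_n\rho_nW_n(K)=\rho R/\varepsilon$, which holds for every admissible policy.

For $s\ge0$ define

$$y(s)=1-\sum_{i:\,d_i\le s}\rho_i,\qquad F(s)=\int_0^sy(r)\,dr=\varepsilon s+\sum_i\rho_i\min(d_i,s).$$

The function $F$ is increasing and concave.

**Lemma 1** *For feasible targets, $F(s)=s$ on $[0,R]$, and:*

*(a) $F(s)\ge2\sqrt{Rs}-R$ for $s\ge0$;*

*(b) $F(s)^2\ge s\min(s,R)$ for $s\ge0$;*

*(c) $y(s)F(s)\ge3R/4$ for $s\ge R$.*

*Proof (Lemma 1)* The first claim follows from $d_1\ge R$. With $y=y(s)$, (2) gives $F(s)\ge R(1-y)/y+ys$. The arithmetic-geometric mean inequality yields (a). For $s\ge R$, (a) gives $F(s)\ge\sqrt{Rs}$, which proves (b). Finally, for $s\ge R$ we have $yF(s)\ge R(1-y+y^2)\ge3R/4$. □

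## 4 First problem: Meeting delay targets from the first busy period

### 4.1 Two existing approaches

**Proposition 1** *(a) Suppose a statistics-free policy fixes a strict order of the classes before each busy period, as DelayFeas does. For every $\varepsilon<1/2$ there is a two-class queue of load $1-\varepsilon$, with feasible targets, in which $\max_nW_n(K)/d_n\ge1/(4K\varepsilon)$ for all $K$.*

*(b) Consider waiting time priority, which serves the job with the largest ratio of elapsed wait to target. Its worst-case ratio $W_1(K)/d_1$ over $N$-class queues with feasible targets is at least $N$.*

*Proof (Proposition 1)* All sizes equal one.

(a) Let both targets be the FIFO delay $R/\varepsilon$. Some class, say class 2, is ranked last in the first frame with probability at least $1/2$. This does not depend on how the total arrival rate is split. Take $\rho_1=1-2\varepsilon$ and $\rho_2=\varepsilon$. By (1), class 2 has delay $d_2/(2\varepsilon)$ when ranked last, and the first frame has weight $1/K$ in $W_2(K)$.

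(b) Let $u_p=W_p(K)/d_p$. Kleinrock's equations [12], combined with the conservation law, read

$$\varepsilon d_pu_p+\sum_i\rho_i\min(d_i,d_p)(u_p-u_i)=R.$$

Take $y_p=\delta^p$ and the targets (1). Multiply equation $p$ by $\delta^{p-1}/R$ and let $\delta\to0$. The limiting system is $u_1-u_2=1$ and $2u_p=u_{p-1}+u_{p+1}$ for $2\le p\le N$, with $u_{N+1}=0$. Its unique solution is $u_p=N+1-p$. □

### 4.2 The control policy

The job that starts a busy period has no parent. The *ancestors* of any other job are its parent, its parent's parent, and so on.

> **Lineage Priority Policy (Lineage):**
>
> - When a class $n$ job arrives whose ancestors have classes $i_1,\dots,i_h$, compute
> $$\beta=d_n\Big(d_n+\sum_{l=1}^h\min(d_{i_l},d_n)\Big)^{1/2}.$$
> Give the job the permanent score $E/\beta$, where $E$ is an independent exponential variable of mean one.
> - Whenever the server is free, serve the waiting job with the largest score.

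It suffices for each job to carry $N$ running sums, computed from those of its parent. The policy measures neither times nor sizes.

**Theorem 1 (Proof in Section 7.1)** *In every stable queue with finite second moments and feasible targets, the Lineage policy satisfies*

$$W_n(K)\le40\,d_n\qquad\text{for all }n\text{ and all }K\ge1.$$

Multiplying all targets by one constant does not change the policy. Hence, for arbitrary positive weights $d_n$, Lineage is within a factor 40 of the smallest value of $\max_nW_n/d_n$ that is achievable with full statistical knowledge.

### 4.3 Construction of the Lineage policy

The square root has the following motivation. In Proposition 1(b), each successive bottleneck adds one unit to the ratio of class 1, and $F$ grows by a large factor at each bottleneck. Replacing the weight $d_n$ by $d_n\sqrt{F(d_n)}$ should make these contributions summable. The function $F$ is unknown, but the expression under the policy's square root has mean $F(d_n)/\varepsilon$. The factor $1/\varepsilon$ is common to all classes.

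Exponential scores make the delays exactly computable. For a finite word $x$ of class indices, let $\rho(x)$ be the product of the loads of its letters. Define

$$H_x(s)=\sum_{i\in x}\min(d_i,s),\qquad b_x(s)=\sqrt{s+H_x(s)},\qquad\beta_x(s)=s\,b_x(s),$$

where letters are counted with multiplicity.

**Lemma 2** *Under the Lineage policy,*

$$W_n(K)=R+2\varepsilon\sum_{j=1}^NR_j\sum_{x,u}\sum_{w\ne\emptyset}\rho(x)\rho(u)\rho(w)\,\frac{\beta}{\beta+B_u+B_w}\cdot\frac{B_w}{B_u+B_w}.\tag{3}$$

*Here $x,u,w$ are words, $\beta=\beta_{xju}(d_n)$, and $B_u=\sum_l\beta_{xju_1\cdots u_{l-1}}(d_{u_l})$, with $B_w$ defined likewise.*

*Proof (Lemma 2)* Frames are i.i.d., so take $K=1$. The jobs form a branching tree. The root has class $i$ with probability $\lambda_i/\lambda$, and a job of size $S$ has independent Poisson numbers of children with means $\lambda_iS$.

The delay of a non-root job $v$ is the residual service of its parent, plus the sizes of the jobs served strictly between its parent and $v$. The first part contributes $R$ to $W_n(1)$.

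Consider two jobs, neither an ancestor of the other. Follow the paths to them from their last common ancestor, excluding that ancestor. The job whose path has the larger minimum score is served first. Indeed, until it starts, some job on its path is waiting and beats the lowest job on the other path.

Now let $v$ have class $n$, and let $v'$ be neither an ancestor nor a descendant of $v$. Let their last common ancestor have class $j$ and ancestry $x$. Let $u$ list the classes strictly between that ancestor and $v$. Let $w$ list the classes on the other path, including $v'$. The minimum scores $m_u$ and $m_w$ are independent exponentials of rates $B_u$ and $B_w$, where $m_\emptyset=\infty$. The job $v'$ is served between $v$'s parent and $v$ exactly when

$$\text{score}(v)<m_w<m_u.$$

This event has probability equal to the product of the two fractions in (3).

It remains to count pairs, as in the two-spine calculation for branching processes [8]. The expected number of ordered pairs $(v,v')$ of this form, each weighted by the size of $v'$, is

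$$\lambda^{-1}\rho(x)\cdot\lambda_j\mathbb E[S_j^2]\cdot\rho(u)\lambda_n\cdot\rho(w).$$

The second moment appears because two distinct children of the common ancestor are chosen. Dividing by $\mathbb E[J_n]=\lambda_n/(\lambda\varepsilon)$ gives (3). □

## 5 Second problem: Finding the best convergence rate

### 5.1 The lower bound

The factor 40 cannot be replaced by one, even after many busy periods.

**Theorem 2 (Proof in Section 7.2)** *For every $\bar\kappa\ge20$ and $K\ge1$, there are targets $(d_1,d_2)$ and three two-class queues with the following properties. Each queue has deterministic sizes and $\kappa\le\bar\kappa$, and the targets are feasible in it. Every admissible policy that is not told which queue it faces satisfies, in at least one of them,*

$$\max_n\frac{W_n(K)}{d_n}\ge1+c\min\Big\{1,\sqrt{\bar\kappa/K}\Big\}.$$

### 5.2 The control policy

Given estimates $1=\hat y_0\ge\dots\ge\hat y_N>0$, put $\hat\rho_i=\hat y_{i-1}-\hat y_i$. Call a stochastic $N\times N$ matrix $p$ a *monotone splitting* if, for each $j$,

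$$\sum_i\hat\rho_ip_{ij}=\hat\rho_j\qquad\text{and}\qquad\sum_{l\le j}p_{il}\ \text{ is nonincreasing in }i.$$

> **Load Splitting Policy (LoadSplit), with switching time $K_0\ge17$:**
>
> - Use Lineage in the first $K_0$ frames.
> - After $k\ge K_0$ frames, form 17 disjoint groups of $\lfloor k/17\rfloor$ consecutive frames. Let $\hat y_j$ be the median, over the groups, of the fraction of time not spent serving classes $1,\dots,j$.
> - Minimize $\theta$ over monotone splittings $p$, subject to
> $$\sum_j\frac{p_{ij}}{\hat y_{j-1}\hat y_j}\le\theta d_i\qquad\text{for all }i.\tag{4}$$
> - In the next frame, send each class $i$ arrival to level $j$ with probability $p_{ij}$. Serve the levels in the strict order $1,\dots,N$, and use FIFO within a level.

**Theorem 3 (Proof in Section 7.3)** *Assume finite second moments and feasible targets. If $\bar\kappa\ge\max(\kappa,20)$ and $K_0=17\lceil\bar\kappa\rceil$, then LoadSplit satisfies*

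$$\frac{W_n(K)}{d_n}\le1+C\min\Big\{1,\sqrt{\bar\kappa/K}\Big\}\qquad\text{for all }n\text{ and }K.$$

*With $K_0=17$ the policy is statistics-free, and*

$$\limsup_{K\to\infty}\sqrt K\,\big(W_n(K)/d_n-1\big)\le C\sqrt{1+\kappa}.$$

Theorems 2 and 3 determine the minimax violation up to absolute constants. The number of classes does not enter it.

### 5.3 Construction of the LoadSplit policy

The linear program (4) does not involve $R$. No second moment is estimated, so no fourth moment is needed. Monotonicity ensures that only the errors in the cumulative loads matter, as the next lemma shows.

**Lemma 3** *Let $a=\max_j\max(y_j/\hat y_j,\ \hat y_j/y_j)$. For feasible targets, a solution of (4) gives each class $i$ a mean delay of at most $a^4d_i$.*

*Proof (Lemma 3)* We first show that the optimal $\theta$ is at most $1/\hat R$, where $\hat R=R/a^2$. By perturbation and compactness we may assume that all $\hat\rho_i>0$.

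Define $\hat F$ from $\hat\rho$ as $F$ is defined from $\rho$. It equals $s$ on $[0,R]$. For $s\ge R$, Lemma 1(a) gives

$$\hat F(s)\ge R+\frac{F(s)-R}{a}\ge2\sqrt{\hat Rs}-\hat R+R(1-1/a)^2.$$

Thus $\hat F(s)\ge2\sqrt{\hat Rs}-\hat R$ for all $s$. Also $\hat F(s)\le\sum_{i\le m}\hat\rho_id_i+\hat y_ms$. Taking $s=\hat R/\hat y_m^2$ yields $\sum_{i\le m}\hat\rho_id_i\ge\hat R(1/\hat y_m-1)$.

Put $w_i=\hat R\sum_jp_{ij}/(\hat y_{j-1}\hat y_j)$. We have just shown that the identity matrix satisfies

$$\sum_{i\le m}\hat\rho_iw_i\le\sum_{i\le m}\hat\rho_id_i\qquad(1\le m\le N).\tag{5}$$

We now use the classical transfer argument for majorization [7]. Among monotone splittings satisfying (5), maximize the sum of the left sides. Suppose that $j$ is the first index with $w_j>d_j$. Then $j>1$, inequality (5) is strict at $j-1$, and $w_j>w_{j-1}$. Move rows $j-1$ and $j$ by the same small fraction toward their $\hat\rho$-weighted average. The result is a monotone splitting. Only the left side at $j-1$ changes, and it increases, which is a contradiction. Hence $w_i\le d_i$ for all $i$, as required.

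For any monotone splitting, let $y_j'$ be one minus the true load sent to levels $1,\dots,j$. By summation by parts, $y_j'$ is a convex combination of $y_0,\dots,y_N$. The same combination of $\hat y_0,\dots,\hat y_N$ equals $\hat y_j$. Therefore $y_j'\ge\hat y_j/a$. Formula (1), applied to the levels, bounds the delay of class $i$ by $Ra^2\theta d_i\le a^4d_i$. □

### 5.4 Comparison with the DelayFeas policy

DelayFeas [14] keeps a debt $Z_n$ for each class, initially zero. After each frame it adds, for every class $n$ job of that frame, the job's delay minus $d_n$. It then takes the positive part of the total. Larger debts have higher priority in the next frame.

**Theorem 4 (Proof in Section 7.4)** *Take two classes with unit sizes, rates $\lambda_1=\lambda_2=(1-\varepsilon)/2$, and the targets (1). For all sufficiently small $\varepsilon$, DelayFeas satisfies*

$$\liminf_{K\to\infty}\sqrt K\,\big(W_1(K)/d_1-1\big)\ge c\,\varepsilon^{-3/2}.$$

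In this queue, the statistics-free version of LoadSplit has upper limit at most $C\varepsilon^{-1/2}$. To reach a sufficiently small relative violation, DelayFeas therefore needs at least $c\varepsilon^{-2}$ times as many busy periods.

## 6 Third problem: Optimizing delay with side constraints

The DelayFair policy of [14] minimizes a convex delay penalty subject to the targets, using arrival rates and mean sizes. Theorem 1 has no analogue even for the simplest problem of this kind:

$$\text{minimize }W_2\qquad\text{subject to }W_1\le d_1.\tag{6}$$

Let $W_2^*$ be its optimal value over the achievable region.

**Theorem 5 (Proof in Section 7.5)** *For every $K\ge1$ and $\Gamma>0$, there are a target $d_1$ and two three-class queues with the following properties. The queues have bounded sizes, the same arrival rates, and the same mean sizes, and (6) is feasible in both. No admissible policy that is not told which queue it faces satisfies $W_1(K)\le\Gamma d_1$ and $W_2(K)\le\Gamma W_2^*$ in both.*

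The reason is that the solution of (6) depends on $R$, which can be hidden in rare large jobs.

## 7 Proofs

### 7.1 Proof of Theorem 1

Fix a class $n$, and write $d=d_n$ and $W=W_n(K)$.

*Step 1: Decoupling.* Regard $x,u,w$ as independent random words, each with law $\varepsilon\rho(\cdot)$. Such a word has a geometric length and i.i.d. letters, and $\mathbb E[H_x(s)]=F(s)/\varepsilon-s$.

In (3), replace $\beta$ by the upper bound

$$\beta^*=d\sqrt{2d+H_x(d)+H_u(d)+H_w(d)},$$

which is symmetric in $u$ and $w$. Averaging over the exchange of $u$ and $w$ replaces $2B_w/(B_u+B_w)$ by one. The missing term $u=w=\emptyset$ has probability $\varepsilon^2$ and accounts for the leading $R$. Moreover $\beta^*\ge\beta_x(d)$ and $B_u+B_w\ge B:=\sum_{i\in uw}\beta_x(d_i)$. Hence

$$W\le\frac R{\varepsilon^2}\,\mathbb E\Big[\frac{\beta^*}{\beta_x(d)+B}\Big].$$

The numerator and the denominator are both nondecreasing in the lengths and letters of the three words. Harris's inequality [9] states that a nondecreasing and a nonincreasing function of independent real variables are nonpositively correlated. By Jensen's inequality, $\mathbb E[\beta^*]\le d\sqrt{3F(d)/\varepsilon}$. Thus

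$$W\le\frac{Rd}{\varepsilon^2}\sqrt{\frac{3F(d)}\varepsilon}\;\mathbb E\Big[\frac1{\beta_x(d)+B}\Big].\tag{7}$$

*Step 2: Averaging over $u$ and $w$.* Fix $x$. Summing geometric series gives $\mathbb E[e^{-qB}\mid x]=\varepsilon^2/z(q)^2$, where

$$z(q)=1-\sum_i\rho_ie^{-q\beta_x(d_i)}=\int_0^\infty\frac{\Phi(t)}t\,q^2te^{-qt}\,dt,\qquad\Phi(t)=\varepsilon t+\sum_i\rho_i\min(\beta_x(d_i),t).$$

Since $q^2te^{-qt}$ is a probability density in $t$, Jensen's inequality gives $z(q)^{-2}\le\int_0^\infty t^3q^2e^{-qt}\Phi(t)^{-2}dt$. Multiply by $e^{-q\beta_x(d)}$ and integrate over $q$:

$$\mathbb E\Big[\frac1{\beta_x(d)+B}\,\Big|\,x\Big]\le2\varepsilon^2\int_0^\infty\Big(\frac t{t+\beta_x(d)}\Big)^3\frac{dt}{\Phi(t)^2}.$$

Substitute $t=\beta_x(s)$ and put $\varphi_x(s)=\Phi(\beta_x(s))$, so that $d\varphi_x=y\,d\beta_x$. Because $b_x$ is increasing, the cubed factor is at most

$$\psi(s)=\begin{cases}\big(s/(s+d)\big)^3,&s\le d,\\1,&s>d.\end{cases}$$

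The function $g=\psi/y$ is deterministic and nondecreasing, and $g(0+)=0$. By Tonelli's theorem,

$$\mathbb E\Big[\frac1{\beta_x(d)+B}\,\Big|\,x\Big]\le2\varepsilon^2\int_0^\infty g\,\frac{d\varphi_x}{\varphi_x^2}=2\varepsilon^2\int_0^\infty\frac{dg(s)}{\varphi_x(s)}.\tag{8}$$

*Step 3: Averaging over $x$.* For $0\le m\le s$ we have $1-e^{-qm}\ge qme^{-qs}$. Therefore

$$\mathbb E\big[e^{-q(s+H_x(s))}\big]=\frac{\varepsilon e^{-qs}}{\varepsilon+\sum_i\rho_i(1-e^{-q\min(d_i,s)})}\le\frac{\varepsilon}{\varepsilon e^{qs}+q(F(s)-\varepsilon s)}\le\frac1{1+qF(s)/\varepsilon}.$$

Integrating against $(\pi q)^{-1/2}dq$ gives $\mathbb E[1/b_x(s)]\le\sqrt{\pi\varepsilon/F(s)}$.

Since $d\beta_x\ge b_x\,ds$, we have $\varphi_x(s)\ge\int_0^sb_x\,dF$. The Cauchy–Schwarz inequality now gives

$$\frac1{\varphi_x(s)}\le\frac{\int_0^s(F/b_x)\,dF}{\big(\int_0^s\sqrt F\,dF\big)^2},\qquad\text{and so}\qquad\mathbb E\Big[\frac1{\varphi_x(s)}\Big]\le\frac32\sqrt{\pi\varepsilon}\,F(s)^{-3/2}.$$

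By Tonelli's theorem again, $\int F^{-3/2}dg=\frac32\int\psi F^{-5/2}ds$. When we substitute in (8) and (7), all powers of $\varepsilon$ cancel:

$$\frac Wd\le\frac92\sqrt{3\pi}\cdot R\sqrt{F(d)}\int_0^\infty\psi(s)F(s)^{-5/2}\,ds.\tag{9}$$

*Step 4: Using feasibility.* For $s\ge d\ge R$, Lemma 1(c) gives $ds\le4F\,dF/(3R)$. Hence

$$R\sqrt{F(d)}\int_d^\infty F^{-5/2}\,ds\le\frac83.$$

For $s\le d$, Lemma 1(b) gives $F(s)^2\ge Rs^2/d$, and concavity gives $F(s)\ge sF(d)/d$. Hence

$$R\sqrt{F(d)}\int_0^d\psi F^{-5/2}\,ds\le\int_0^1\frac{\sqrt t}{(1+t)^3}\,dt=\frac\pi{16}.$$

So (9) is at most $\frac92\sqrt{3\pi}\,\big(\frac83+\frac\pi{16}\big)<39.6$. □

### 7.2 Proof of Theorem 2

We show that a good policy would act as a nonnegative and almost unbiased estimator of a parameter near its boundary. Obstructions of this kind are familiar in statistics [3, 10]. All implied constants below are absolute.

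Let $\delta=1/\bar\kappa\le1/20$ and $\eta=\eta_0\min\{1,\sqrt{\bar\kappa/K}\}$, where $\eta_0$ is a small absolute constant. The job sizes are $s_1=1$ and $s_2=L=1/(4\delta)$.

*Step 1: A nonnegative statistic.* Let $U(t)$ be the unfinished class 1 work. Let $X\ge0$ be the sum of $LU(t)$ over the starts $t<t_K$ of class 2 services, and put $\xi=\mathbb E[X]/\mathbb E[t_K]$. Balancing the upward jumps and the decrease of $U^2$ on $[0,t_K]$ gives

$$y_1\,\mathbb E\int_0^{t_K}U\,dt=R_1\mathbb E[t_K]+\mathbb E\int_0^{t_K}U\,\mathbf 1\{\text{class 2 in service}\}\,dt.$$

The expected integral on the left is $(\rho_1W_1(K)+R_1)\mathbb E[t_K]$. The one on the right is $(\xi+\rho_1R_2)\mathbb E[t_K]$. Let $P_1,P_2$ be the delays (1). Using the conservation law, we obtain

$$\rho_1y_1\big(W_1(K)-P_1\big)=\xi=\rho_2y_1\big(P_2-W_2(K)\big).\tag{10}$$

*Step 2: Three queues.* Consider the loads

$$\rho_1(t)=1-2\delta-\tfrac34\delta t,\qquad\rho_2(t)=\delta(1+t).$$

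Queue $\mathsf A$ has $t=0$ and queue $\mathsf C$ has $t=2\eta$. The targets are $(P_1,P_2)$ of queue $\mathsf A$.

Let $m_i=(\lambda_i^{\mathsf A}\lambda_i^{\mathsf C})^{1/2}$, and let $g_0=(\lambda^{\mathsf A}+\lambda^{\mathsf C})/2-m_1-m_2$. Then $0\le g_0=O(\delta^2\eta^2)$ and $1-\sum_im_is_i\ge\delta/2$. So the equation

$$g=g_0+\sum_im_i(1-e^{-gs_i})$$

has a root with $0\le g\le2g_0/\delta=O(\delta\eta^2)$. Queue $\mathsf B$ has rates $m_ie^{-gs_i}$. Its loads are $\rho_i(\eta)+O(\delta\eta^2)$, and $g=(\lambda^{\mathsf A}+\lambda^{\mathsf C})/2-\lambda^{\mathsf B}$.

Along the family we have

$$y_1=2\delta(1+3t/8),\qquad\varepsilon=\delta(1-t/4),\qquad R=(5/8-\delta)(1+rt),$$

where $r=(1-3\delta)/(5-8\delta)\in[0.184,0.2]$. Thus all three queues have $\kappa\le\bar\kappa$. For small $\eta_0$, in $\mathsf B$ with $t=\eta$ and in $\mathsf C$ with $t=2\eta$,

$$0.17t\le1-P_1/d_1\le0.2t,\qquad0.05t\le P_2/d_2-1\le0.08t,\qquad\rho_1d_1\ge0.8\rho_2d_2.$$

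Hence $\rho_1(d_1-P_1)\ge\rho_2(P_2-d_2)>0$. With top priority, class 2 has delay less than $1<d_2$. Some mixture of the two orders therefore has $W_2=d_2$, and by conservation it has $W_1\le d_1$. So the targets are feasible in all three queues.

Suppose a policy has $W_n(K)\le(1+\Delta)d_n$ in all three. Since $\rho_1y_1d_1$ and $\rho_2y_1d_2$ are $\Theta(1)$, (10) gives

$$0\le\xi^{\mathsf A}\le C\Delta,\qquad\xi^{\mathsf C}\le C(\Delta+\eta),\qquad\xi^{\mathsf B}\ge c\eta-C\Delta.\tag{11}$$

*Step 3: Comparing the queues.* The likelihood of the arrivals up to $t_K$ is $\ell=\lambda_1^{J_1}\lambda_2^{J_2}e^{-\lambda t_K}$. The policy's random choices have the same law in all three queues. Let $I=t_K-J_1-LJ_2$ be the total idle time. By construction,

$$\ell^{\mathsf B}=\sqrt{\ell^{\mathsf A}\ell^{\mathsf C}}\;e^{gI}.$$

Set $M=1/(\delta\eta^2)\ge K/\eta_0^2$, so that $gM=O(1)$. By the Cauchy–Schwarz inequality,

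$$\mathbb E^{\mathsf B}[X;\,I\le M]\le C\sqrt{\mathbb E^{\mathsf A}[X]\,\mathbb E^{\mathsf C}[X]}.$$

For the remaining event, note that $X$ is at most the integral of the total workload over $[0,t_K]$. This integral is independent of $I$ and has mean $(R/\varepsilon)\mathbb E[t_K]$. Also, $I$ is a sum of $K$ exponentials of rate $\lambda\ge0.8$, so

$$\mathbb P^{\mathsf B}(I>M)\le2^Ke^{-0.4M}\le4/M=4\delta\eta^2.$$

The three values of $\mathbb E[t_K]$ agree within a constant factor. Therefore

$$\xi^{\mathsf B}\le C\sqrt{\xi^{\mathsf A}\xi^{\mathsf C}}+C\eta^2.$$

With (11), this gives $c\eta\le C\big(\Delta+\sqrt{\Delta(\Delta+\eta)}+\eta^2\big)$. For small $\eta_0$, it follows that $\Delta$ is at least an absolute constant times $\eta$. □

### 7.3 Proof of Theorem 3

Consider one group of $m\ge\bar\kappa$ frames, and put $\eta^2=\bar\kappa/m\le1$. Let $T$ be the length of the group and $I$ its idle time. Their means are $\tau=m/(\lambda\varepsilon)$ and $\varepsilon\tau$.

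*Step 1: The length of a group.* Let $S$ be the size of a typical job. The standard busy-period equation shows that the length of one frame has Laplace transform $1-\phi/(\lambda+q)$ at $q$, where $\phi\ge0$ solves $q=\phi-\lambda(1-\mathbb E[e^{-\phi S}])$. Here $q\le\phi$ and $q\le\varepsilon\phi+R\phi^2$. Hence $\mathbb E[e^{-(\varepsilon\phi+R\phi^2)T}]\le(1+\phi/\lambda)^{-m}$, and

$$\mathbb E\Big[\frac\tau T\Big]\le\tau\int_0^\infty\frac{\varepsilon+2R\phi}{(1+\phi/\lambda)^m}\,d\phi=\frac m{m-1}+\frac{2\kappa m}{(m-1)(m-2)}\le1+C\eta^2.$$

Since $I$ has a gamma law, $\mathbb E[\varepsilon\tau/I]=m/(m-1)$. Apply Markov's inequality to $v+1/v-2$, once with $v=T/\tau$ and once with $v=I/(\varepsilon\tau)$. For $z\ge2$, we find that

$$\tau/z\le T\le z\tau\qquad\text{and}\qquad I\ge\varepsilon\tau/z\tag{12}$$

hold except with probability $C\eta^2/z$.

*Step 2: The error of a group.* Let $M_j(t)$ be the work of classes $1,\dots,j$ that arrives within time $t$ of the start of the group, minus its mean. The classes are independent, so Doob's inequality in $j$ gives $\mathbb E[\max_jM_j(t)^2]\le8Rt$. Doob's inequality in time then gives

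$$\mathbb P\Big(\sup_{s\le t}\max_j|M_j(s)|>h\Big)\le8Rt/h^2.\tag{13}$$

The group's estimate of $y_j$ is $\tilde y_j=y_j-M_j(T)/T$. We have $y_j\ge\varepsilon$ and $\tilde y_j\ge I/T$. On (12), both $y_j/\tilde y_j$ and $\tilde y_j/y_j$ are therefore at most $1+z|M_j(T)|/(\varepsilon\tau)$. By (13), one of these ratios exceeds $1+x$ with probability at most $C\eta^2(1/z+z^3/x^2)$. Taking $z=\max(2,\sqrt x)$ bounds this by

$$f(x)=C\eta^2\max(x^{-2},x^{-1/2}).$$

*Step 3: The median.* We use the usual median amplification [17]. If the number $a$ in Lemma 3 exceeds $1+x$, then at least nine of the 17 independent groups have a ratio above $1+x$. Thus

$$\mathbb E[a^4-1]\le\int_0^\infty4(1+x)^3\min\{1,2^{17}f(x)^9\}\,dx\le C\eta,$$

as one sees by splitting the integral at $\eta$ and at $1$.

Each frame's arrivals are independent of the past, and $W_n(K)$ is the average of the expected per-frame mean delays. By Lemma 3, the frame that follows $k\ge17\lceil\bar\kappa\rceil$ completed frames has relative excess at most $C\sqrt{\bar\kappa/k}$. By Theorem 1, each earlier frame has relative excess at most 39. Averaging over frames proves the first claim.

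For the second claim, use $\bar\kappa=\max(\kappa,20)$ in the analysis only. The first $17\lceil\bar\kappa\rceil$ frames have mean delay at most $\max(40d_n,R/\varepsilon^2)$, so their contribution is of order $1/K$. □

### 7.4 Proof of Theorem 4

Let $(a_k,b_k)$ be the amounts added to the two debts in frame $k$ if class 1 has priority. These pairs are i.i.d. with mean zero. With unit sizes, the service epochs do not depend on the order. The opposite order therefore gives $(a_k+D_k,\,b_k-D_k)$, where $D_k\ge0$ and $\mathbb E[D_k]>0$.

Let $Y_K$ be the sum of $D_k$ over the frames $k<K$ in which class 2 has priority. A frame has $1/(2\varepsilon)$ class 1 jobs on average, and $d_1\le1$. Hence

$$W_1(K)/d_1-1\ge2\varepsilon\,\mathbb E[Y_K]/K.\tag{14}$$

We first bound the standard deviations $\sigma_a$ and $\sigma_b$. The number $J$ of jobs in a frame satisfies $\mathbb E[J^2]=\varepsilon^{-3}$. When class 1 has priority, cut the busy period at the start of each class 2 service. This gives at most $J$ blocks. Their lengths $\ell$ form a stopped i.i.d. sequence of busy periods of load at most $1/2$, so their moments are bounded by absolute constants. The total class 1 delay in a block is at most $\ell^2$. Wald's second identity now gives $\sigma_a^2\le C\varepsilon^{-3}$.

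Next, vary the total rate $\lambda$, keeping the equal split and the targets fixed. Then

$$\mathbb E[a_k+b_k]=\frac1{1-\lambda}\Big(\frac\lambda{2(1-\lambda)}-\frac{d_1+d_2}2\Big).$$

The derivative at the true rate is $1/(2\varepsilon^3)$. A frame of length $T$ has score $J/\lambda-T$, whose variance is $1/(\lambda^2\varepsilon)$. Both $J$ and $T$ have exponential moments, so the Cramér–Rao inequality applies and gives $\operatorname{Var}(a_k+b_k)\ge\lambda^2/(4\varepsilon^5)$. For small $\varepsilon$, therefore, $\sigma_b\ge c\varepsilon^{-5/2}$ and $\sigma_a\le\sigma_b/400$.

Suppose that $\mathbb E[Y_K]\le\sigma_b\sqrt K/100$ for arbitrarily large $K$. Let $A^*=\max_{k\le K}|\sum_{l<k}a_l|$, so that $\mathbb E[A^*]\le2\sigma_a\sqrt K$. At the start of frame $k<K$,

$$Z_1\le2A^*+Y_K,\qquad Z_2\ge\sum_{l<k}b_l-Y_K.$$

By Markov's inequality, $2A^*+2Y_K$ exceeds $\sigma_b\sqrt K/2$ with probability at most $0.06$. By the central limit theorem, $\sum_{l<k}b_l$ exceeds this value with probability at least $0.2$ when $k\ge K/2$ and $K$ is large. So class 2 has priority with probability at least $0.14$ in each such frame. That event is independent of $D_k$. Hence $\mathbb E[Y_K]$ is at least a fixed multiple of $K$, which is a contradiction.

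Thus $\mathbb E[Y_K]>\sigma_b\sqrt K/100$ for all large $K$, and (14) finishes the proof. □

### 7.5 Proof of Theorem 5

Fix a small $\delta>0$, and let $L\to\infty$ with $\delta$ and $K$ fixed. Classes 1 and 2 have unit sizes and rate $(1-\delta)/2$ each. Class 3 has rate $\lambda_3=L^{-3/2}$.

- In queue $\mathsf A$, a class 3 job has size $L$ with probability $\delta$, and size $1$ otherwise.
- In queue $\mathsf B$, it has size $L$ with probability $\delta^2$, and size $(\delta L+1)/(1+\delta)$ otherwise.

The mean sizes agree, and $\rho_3\to0$. We have $R^{\mathsf A}\sim\delta\sqrt L/2$ and $R^{\mathsf B}\le(1+o(1))\delta^2\sqrt L$. Put $d_1=3\delta\sqrt L$. By (1), the order $(1,2,3)$ is feasible for (6) in $\mathsf A$. The order $(2,1,3)$ is feasible in $\mathsf B$, and it shows that $W_2^*\le\delta d_1$ there.

Let $\mathcal E$ be the event that exactly one class 3 job arrives before $t_K$ and that it has size $L$. On $\mathcal E$, the law of the history in $\mathsf B$ is exactly $\delta$ times its law in $\mathsf A$. Therefore

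$$\mathbb E^{\mathsf A}[Q_1]+\delta^{-1}\mathbb E^{\mathsf B}[Q_2]\ge\mathbb E^{\mathsf A}[Q_1+Q_2;\,\mathcal E].\tag{15}$$

Let $t_K^0$ be the end of $K$ frames when class 3 is absent. Use a superscript $(s)$ when a single class 3 job of size $L$ is inserted at time $s$. Since class 3 arrivals are Poisson, the right side of (15) equals

$$\lambda_3\delta\;\mathbb E\int_0^{t_K^0}\big(Q_1^{(s)}+Q_2^{(s)}\big)\,e^{-\lambda_3t_K^{(s)}}\,ds.$$

By work conservation, the inserted job starts by time $t_K^0$. At time $t$ after it ends, the law of large numbers shows that at least $(1-\delta)L-\delta t-o(L)$ unit jobs are waiting, uniformly for $t\le L/\delta$. So under every policy,

$$Q_1^{(s)}+Q_2^{(s)}\ge(1-o(1))\frac{(1-\delta)^2L^2}{2\delta}.$$

Also $\lambda_3t_K^{(s)}\to0$ in probability. Apply Fatou's lemma, and divide (15) by $\mathbb E[J_1]=\mathbb E[J_2]\sim(1-\delta)\mathbb E[t_K^0]/2$ and by $d_1$. This gives

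$$\frac{W_1^{\mathsf A}(K)}{d_1}+\frac{W_2^{\mathsf B}(K)}{\delta d_1}\ge(1-o(1))\frac{1-\delta}{3\delta}.$$

The right side exceeds $2\Gamma$ when $\delta$ is small and $L$ is large. □

## 8 Concluding remarks

For feasible mean delay targets, statistics and memory across busy periods are together worth only a bounded factor. In the worst case, bringing that factor close to one takes a number of busy periods proportional to the mean queue length. For constrained optimization, the missing second moments can cost an unbounded factor.

Three questions remain. First, the best universal factor is strictly greater than 1 and at most 40, and we have not tried to optimize either bound. Second, the policy that matches Theorem 2 at every horizon uses $\bar\kappa$ to choose its switching time, and we do not know whether this can be avoided. Third, our results concern means at a fixed service rate. They do not address delay variance or the two rate control problems of [14].
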